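# How many layers does a small vocabulary cost? A logarithmic limit on the vocabulary bottleneck in self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Wies, Levine, Jannai and Shashua argued that a low-rank input embedding keeps a Transformer from using its width. We determine how far this claim can be strengthened, within their architecture, to a claim about redundant parameters. Our measure is the dimension of the set of realized functions. With one attention head, the bottleneck persists at every depth. With two or more heads it is transient: over a vocabulary of just two tokens, every layer of a width-$d$ network beyond depth $O(\log d)$ adds exactly as many degrees of freedom as it does on unrestricted inputs. For the usual head sizes, the total loss in a deep network is $\Theta(d^2\log d)$, however large the depth. We also compute the dimension of deep multi-head networks on unrestricted inputs, and find that width caps the internal attention dimension only at $\Theta(d^3)$.

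## 1 Introduction

Transformers are often much wider than their vocabularies. Wies et al. (2021) studied this situation in unnormalized self-attention. From bounds on the separation rank, they concluded that width beyond the embedding rank is underused, and that parameters are better spent on depth. They drew a similar conclusion for networks such as T5, whose internal attention dimension exceeds their width. Their experiments associated these two bottlenecks with size redundancies of about 25% and 45%.

A bound on separation rank does not say whether any weight can be removed. This leaves a question: **does a small vocabulary make a fixed fraction of a deep network's parameters redundant?**

There is reason to expect that it does. Without positional embeddings, a network reading two token types holds only two distinct vectors at every layer. At a fixed sequence length, both are functions of a single count. There is no position-wise nonlinearity to enrich them.

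We show that the answer is nevertheless negative. A vocabulary of rank at least two costs at most $O(\log d)$ layers' worth of parameters, and this order is attained. The proof constructs a network of logarithmic depth that turns one count into an input rich enough to expose every variation of the next layer.

The dimension of a network's function space was developed as a measure of expressivity by Kileel et al. (2019). The closest result to ours is due to Henry et al. (2025), who compute it for deep unnormalized attention with one head and unrestricted inputs. Konda (2026) studies identifiability for the normalized counterpart, and Morrow (2026) counts the invariances of multi-head attention. Shahverdi et al. (2026) note that identifiability of deep attention is not established in general. Our main theorem requires several heads, and concerns inputs drawn from a set of two vectors. On the empirical side, Bochkov (2026) trains language models from fixed embeddings of rank at most 16.

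Sections 2 and 3 define the architecture and the measure. Section 4 states the results and their implications. The appendices contain the full proofs, which do not use separation rank bounds.

## 2 The analyzed architecture

### 2.1 The input embedding

Let $d$ be the width and $\mathcal V\subseteq\mathbb R^d$ the set of possible token embeddings. The embedding rank is $r=\dim\operatorname{span}\mathcal V$. For a vocabulary embedding, $\mathcal V$ has finite size $V$. For a convolutional embedding it is a subspace. The case $\mathcal V=\mathbb R^d$ has no bottleneck.

An input is a $d\times N$ matrix with columns in $\mathcal V$, where $N\ge2$. We hold $\mathcal V$ fixed and set the positional embedding to zero, so that only attention weights are counted.

### 2.2 The self-attention layers

In matrix form, the layer in eq. (5) of Wies et al. is

$$f(X)=\sum_{h=1}^H A_hXX^\top B_hX,\qquad A_h=W^{O,h}W^{V,h},\quad B_h=(W^{K,h})^\top W^{Q,h}.\tag{1}$$

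The matrices $W^{Q,h},W^{K,h},W^{V,h},(W^{O,h})^\top$ are $d_a\times d$. Thus $A_h$ and $B_h$ are arbitrary matrices of rank at most $d_a$. The network $F_L$ composes $L$ such layers, with weights $\theta$.

Unless stated otherwise, we assume

$$d\ge4,\qquad H\ge2,\qquad 2\le d_a\le d,\qquad Hd_a\ge d.$$

We call $Hd_a=d$ the *standard shape*.

Each layer is specified by the bilinear map $(\Sigma,x)\mapsto\sum_hA_h\Sigma B_hx$, with $\Sigma$ symmetric. Let $\mathcal L$ be the space of all bilinear maps $\operatorname{Sym}^2(\mathbb R^d)\times\mathbb R^d\to\mathbb R^d$. Its dimension is $\Lambda=d^3(d+1)/2$. Its elements act on the columns of $X$ with $\Sigma=XX^\top$.

## 3 A count of the parameters in use

Regard the partial derivatives $\partial F_L/\partial\theta_j$ as functions on $\mathcal V^N$, and define

$$\dim_L(\mathcal V)=\max_\theta\ \dim\operatorname{span}\{\partial F_L/\partial\theta_j\}_j .$$

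This is the dimension of the set of realized functions. The rank of a matrix of polynomials is maximal outside a proper algebraic subset, so the maximum is attained for almost all weights. We call such weights *generic*.

Let $\mu=\dim_1(\mathbb R^d)$ be the dimension of a single layer, and put

$$\delta=\mu-d^2,\qquad \nu=4dd_a-2d_a^2-1 .$$

The subtracted $d^2$ accounts for a change of basis between consecutive layers. The number $\nu$ is the dimension of one head. Our first theorem gives the reference value against which a bottleneck is measured.

**Theorem 1** (unrestricted inputs). *For every $L\ge1$,*

$$\dim_L(\mathbb R^d)=L\delta+d^2 .$$

*Moreover, $\mu=H\nu$ in the standard shape, and also whenever $d_a\le d/8$ and $Hd_a\le d^3/16$.*

In the standard shape this gives $\delta=(3-2/H)d^2-H$.

## 4 The cost of the vocabulary bottleneck

A small rank or a small vocabulary wastes the first layers.

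**Theorem 2** (upper bound on the dimension). *Let $\ell=\lfloor\log_H(d/r)\rfloor$. If $2\le V\le d$, one may instead take $\ell=\lfloor\log_3(d/V)/(V-1)\rfloor$. For all $L\ge\ell$,*

$$\dim_L(\mathcal V)\le(L-\ell)\delta+4d^2 .$$

Our main result is that the waste stops.

**Theorem 3** (lower bound on the dimension). *There is an absolute constant $C$ with the following property. Let $d\ge24$, $r\ge2$ and $N>L\mu$, and put $L_0=\lceil C\log d\rceil$.*

1. *We have $\dim_L(\mathcal V)\ge(L-L_0)\delta$.*
2. *If $V=2$ and $L>L_0$, then $\dim_L(\mathcal V)-\dim_{L-1}(\mathcal V)=\delta$.*
3. *If only one output coordinate at one position is observed, the dimension is still at least $(L-C\log(dL))\delta$.*

Together, for $L\ge \ell$, the theorems give

$$\ell\delta-3d^2\ \le\ \dim_L(\mathbb R^d)-\dim_L(\mathcal V)\ \le\ L_0\delta+d^2 .$$

Neither bound depends on $L$. In the standard shape, **the loss is $\Theta(d^2\log d)$** for every bounded vocabulary size and any $H$. The same holds for any vocabulary size when $H$ is bounded and $r\le d^{1-\varepsilon}$.

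Theorem 3 needs a sequence length only linear in the number of weights. For part 3 in the standard shape this order is necessary, since over two tokens a scalar output is determined by $2N$ values. Parts 1 and 3 also hold for almost every positional embedding of any prescribed rank, because zero is a special value of its factors.

The assumptions $r\ge2$ and $H\ge2$ cannot be dropped.

- If $r=1$, write $X=ex$ for a row vector $x$. The output is $v(xx^\top)^{(3^L-1)/2}x$ for some $v\in\mathbb R^d$, so the dimension is at most $d$.
- If $H=1$, let the columns of $P_0$ be a basis of $\operatorname{span}\mathcal V$, and let $P_l=A^{(l)}P_{l-1}$. The function depends only on $P_L$ and the $r\times r$ matrices $P_{l-1}^\top B^{(l)}P_{l-1}$, as in Henry et al. The dimension is at most $Lr^2+dr$.

### 4.1 Proof sketch for theorem 3

Over two tokens, the state of the network is a polynomial curve $Y(t)\in\mathbb R^{d\times2}$, where $t$ is the ratio of the token counts. A variation of the last layer is redundant if a variation of the earlier layers cancels it. We prove a stronger statement than needed: apart from changes of basis, no *polynomial* variation of $Y(t)$ cancels it.

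It suffices to verify this at one choice of weights. We choose a last layer whose differential is singular on a quadric. Solving for the cancelling variation then produces poles on that quadric, and we need a curve that detects them.

Antisymmetric query-key matrices let one layer multiply a constant fraction of the rows by a ratio of $2\times2$ minors, while squaring that ratio. Random choices of rows therefore write the binary digits of $d$ exponents in parallel. Two rounds of this, separated by a linear mixing, give a curve with no polynomial relation of low degree. A third round makes it cross the quadric so often that no pole is missed. Each round takes $O(\log d)$ layers.

### 4.2 Implications

#### 4.2.1 Exchanging width for depth

**Corollary 1.** *Under the assumptions of theorem 3, fix two linearly independent tokens. Suppose a second model can reproduce $F_L$ on all length-$N$ sequences of these tokens, for a set of weights $\theta$ of positive measure.*

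1. *If its outputs are locally Lipschitz in $P$ real parameters, then $P\ge(L-L_0)\delta$.*
2. *Suppose both models are standard-shape networks of section 2 with $H$ heads. Let the second have width $d'\le d$, depth $L'$, a trainable vocabulary matrix and a linear read-out. Then*
$$L'\ge(L-L_0-2)(d/d')^2 .$$

*Proof.* List the outputs on these inputs as a vector. Near generic weights, this vector is a map of constant rank $n\ge(L-L_0)\delta$. Sets of positive measure therefore have images of positive $n$-dimensional Hausdorff measure. This gives part 1.

In part 2, the second model's image is semialgebraic. By theorem 1 its dimension is at most $L'\delta'+d'^2+2d'+dd'$. Now use $\delta'\le(d'/d)^2\delta$ and $2d^2+2d\le2\delta$. ∎

Thus, even at embedding rank two, replicating a deep network at half the width takes at least about four times the depth.

#### 4.2.2 The mid-architecture bottleneck

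For $d_a\le d/8$, theorem 1 says that each head contributes all of its $\nu$ dimensions, in every layer, up to $Hd_a=d^3/16$. This is optimal up to a constant, since $H\nu>\Lambda$ once $Hd_a>d^3/6$.

This statement applies at practical sizes. For the T5-11B shape, $d=1024$ and $H=d_a=128$, the increment $\delta$ is 92% of a layer's attention weights. For every standard shape it is below 75%.

## 5 Discussion

In the analyzed architecture, the vocabulary bottleneck cannot be strengthened to a compression theorem saving a fixed fraction of the parameters at large depth. Its cost is confined to logarithmically many layers, and a second head is enough to confine it.

These results concern exact representation. They do not conflict with the experiments of Wies et al., which measure the loss of trained softmax networks. The constant $C$ from our proof is large, on the order of $10^3$ for base-2 logarithms, so theorem 3 is asymptotic. We leave open the best constant, and the precise loss when $r$ is close to $d$ or when $H$ and $V$ are both large.

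## A Upper bounds on the dimension

### A.1 Preliminaries

Dots denote variations with respect to weights. Let $\mathcal T_l$ be the span of the partial derivatives of $F_l$. Let $f$ be layer $l$, and $\mathcal T(f)\subseteq\mathcal L$ the span of its partial derivatives. With $F=F_{l-1}$, the chain rule gives

$$\mathcal T_l=\Psi(\mathcal T_{l-1}\oplus\mathcal T(f)),\qquad \Psi(\dot F,\dot f)=\mathrm df_F(\dot F)+\dot f(F).\tag{2}$$

An element $g\in\mathcal L$ is determined by its action on two columns, since the part of $g(xx^\top+x'x'^\top,x)$ quadratic in $x'$ is $g(x'x'^\top,x)$. Hence $\dim\mathcal T(f)=\mu$ generically.

For $Z\in\mathbb R^{d\times d}$, put $f^Z(X)=\mathrm df_X(ZX)$. This lies in $\mathcal T(f)$: multiply all query, key and value matrices on the right by $I+\epsilon Z$.

For a $d\times2$ matrix $Y$ with rows $y_1,\dots,y_d$, let the *bracket* $[y_a,y_b]$ be the determinant of rows $a$ and $b$. Then

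$$Y^\top(e_ae_b^\top-e_be_a^\top)Y=[y_a,y_b]J,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{3}$$

For $\eta\in\mathbb R$, let $\pi(Y)=[y_3,y_2-\eta y_1]$. This quadratic form has rank four, so it is irreducible over $\mathbb C$. Take the $A_h$ to be coordinate projections summing to $I$, and all $B_h$ equal to the antisymmetric rank-two matrix associated with $\pi$. We obtain a layer that acts on two columns by

$$f_*(Y)=\pi(Y)\,YJ .$$

Its differential is $\dot Y\mapsto(\pi\dot Y+\mathrm d\pi(\dot Y)Y)J$. Since $\mathrm d\pi(Y)=2\pi$, wherever $\pi\neq0$ we have

$$\pi\dot Y+\mathrm d\pi(\dot Y)Y=E\iff \dot Y=\frac E\pi-\frac{\mathrm d\pi(E)}{3\pi^2}Y .\tag{4}$$

So $\mathrm df_*$ is invertible there.

**Lemma 1.** *For $l\ge2$ and every $\mathcal V$, $\dim_l(\mathcal V)\le\dim_{l-1}(\mathcal V)+\delta$.*

*Proof.* Varying the output matrices of layer $l-1$ shows that $ZF\in\mathcal T_{l-1}$. The pairs $(ZF,-f^Z)$ lie in $\ker\Psi$. The map $Z\mapsto f^Z$ is injective at $f_*$ by (4), and hence at generic $f$. These pairs thus span $d^2$ dimensions. ∎

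### A.2 Proof of theorem 2

For $\ell=0$, lemma 1 suffices. Otherwise it reduces the theorem to $\dim_\ell(\mathcal V)\le4d^2$.

Put $\mathcal E_0=\operatorname{span}\mathcal V$ and $\mathcal E_j=\sum_hA_h^{(j)}\mathcal E_{j-1}$. The columns of $F_j$ lie in $\mathcal E_j$, which has dimension at most $rH^j$. A variation of layer $j+1$ matters only through $\dot A_h$ on $\mathcal E_j$ and $\dot B_h$ on $\mathcal E_j\times\mathcal E_j$. That layer therefore contributes at most $2drH^{j+1}$ dimensions. Summing over $j<\ell$ gives at most $4drH^\ell\le4d^2$.

For the second choice of $\ell$, the function $F_\ell$ is specified by a $d\times V$ matrix of homogeneous polynomials of degree $(3^\ell-1)/2$ in the $V$ token counts. Such matrices span at most $dV3^{\ell(V-1)}\le d^2$ dimensions. ∎

## B Lower bounds on the dimension

### B.1 Preliminaries

We enlarge the domain of $\Psi$, allowing any $\dot f\in\mathcal L$ and any polynomial $\dot F$ obeying the degree bound for depth $l-1$. This domain does not depend on the weights, and $\Psi$ depends on them polynomially. If $\dim\ker\Psi\le d^2$ at one choice of weights, the same therefore holds generically. By (2), layer $l$ then adds at least $\delta$ dimensions.

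We bound the kernel by examining poles. The use of singularities to identify a network goes back to Fefferman (1994).

**Lemma 2.** *Let $\dot f\in\mathcal L$. If $R=-(\mathrm df_*)^{-1}\dot f$ is a polynomial map on $\mathbb R^{d\times2}$, then $\dot f=-f_*^Z$ for some $Z$.*

*Proof.* The map $R$ is homogeneous of degree one, so it is linear. All elements of $\mathcal L$ commute with right multiplication by orthogonal matrices, and hence so does $R$. Orthogonal matrices span $\mathbb R^{2\times2}$, so $R(Y)=ZY$. Thus $\dot f$ and $-f_*^Z$ agree on two columns, and are equal. ∎

### B.2 Unrestricted inputs

We prove theorem 1. Lemma 1 gives the upper bound. For the lower bound we may take $N=2$, by padding with zero columns.

Let the last layer be $f_*$ with $\eta=0$. Let each earlier layer be $Y\mapsto\pi'(Y)YJ$, where $\pi'=[y_3,y_1]$. Then $F(Y)=\pi'(Y)^mYJ^{l-1}$ for some $m$. If $\Psi(\dot F,\dot f)=0$, then with $R$ as in lemma 2,

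$$\dot F(Y)=\pi'(Y)^mR(YJ^{l-1}).$$

By (4), the denominator of $R$ divides $\pi^2$. This is invariant under $J$ and coprime to $\pi'$. Since $\dot F$ is a polynomial, so is $R$.

Lemma 2 confines $\dot f$ to $d^2$ dimensions, and $\dot f$ determines $\dot F$. Every layer after the first therefore adds $\delta$. The value of $\mu$ is computed in lemma 7. ∎

### B.3 Two tokens

#### B.3.1 The state as a curve

Fix two linearly independent tokens, occurring $n_1$ and $n_2$ times. Put $t=n_2/n_1$ and $D=\operatorname{diag}(1,t)$. Up to the factor $n_1^{(3^l-1)/2}$, their representations at depth $l$ form a polynomial curve $Y_l(t)\in\mathbb R^{d\times2}$, of degree at most $(3^l-1)/2$. Layers act with $XX^\top$ replaced by $YDY^\top$.

Let $P_l$ be the generic dimension of the span of the weight derivatives of $Y_l(t)$. Equation (2) and section B.1 apply to curves unchanged. In particular, $P_l\le l\mu$.

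Put $T=DJ$, so that $T^2=-tI$ and $\det T=t$. On curves, $f_*(Y)=\pi(Y)YT$. Call $Y$ and $c(t)YT^j$ *equivalent*, for any nonzero rational function $c$ and integer $j$. The ratio

$$\rho(Y)=\frac{[y_3,y_2]}{[y_3,y_1]}$$

depends only on the equivalence class. We use four operations.

**Starting.** Every curve of degree at most one is reachable at depth one. Since the tokens are independent, two heads can output $M_1D+M_2D\begin{pmatrix}0&1\\1&0\end{pmatrix}$ for arbitrary $M_1,M_2\in\mathbb R^{d\times2}$. The available rows are $(1,0),(0,t),(0,1),(t,0)$.

**Mixing.** Left multiplication by a constant matrix can be absorbed in the preceding output matrices.

**Idling.** The layer $Y\mapsto[y_3,y_1]YT$ preserves the equivalence class, provided the bracket is nonzero.

**Gating.** Split the rows as evenly as possible into $H$ groups, each of size at most $d_a$. Some union of groups has a size $s$ with

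$$s\ge(d-1)/3,\qquad d-s\ge(d-1)/3 .$$

For $H=2$ take one group. For $H\ge3$, add groups until their total first reaches $d/3$.

By relabelling, any $s$-subset $S$ is such a union. By (3), one layer can send $y_i$ to $[y_3,y_2]y_iT$ for $i\in S$, and to $[y_3,y_1]y_iT$ otherwise. Up to equivalence, this multiplies the rows in $S$ by $\rho$.

If $2\in S$ and $1\notin S$, the new ratio is $\rho^2$. Hence $k$ such layers, with sets $S_0,\dots,S_{k-1}$, multiply row $i$ by $\rho^{w_i}$, where

$$w=\sum_{j<k}2^j\mathbf 1_{S_j}.\tag{5}$$

Call $w$ *$G$-separated* if $|(\alpha-\beta)\cdot w|>G$ for all distinct $\alpha,\beta\in\mathbb Z_{\ge0}^d$ with $|\alpha|=|\beta|\le12$. By lemma 5 below, $k=O(\log(dG))$ layers suffice to achieve this.

#### B.3.2 A curve that detects divisibility

A *test polynomial* is a polynomial $a(Y,t)$ that is homogeneous of degree at most 4 in $Y$ and has degree at most 2 in $t$.

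**Lemma 3.** *At every depth at least $L_0=O(\log d)$, there are a reachable curve $Y(t)$ and an $\eta$ such that $\pi(Y(t))\not\equiv0$ and the following holds. If a test polynomial vanishes at $(Y(\tau),\tau)$ for every complex root $\tau$ of $\pi(Y(t))$, then it is divisible by $\pi$.*

*Proof.* Call a polynomial *small* if it has degree at most 6 in $t$ and is homogeneous of degree at most 12 in its other variables. The first two steps use separated exponents, as in sparse identity testing (Klivans and Spielman, 2001).

*Step 1: no small relation among any twelve rows.* Start with rows $u_i=(1,i)$, except that row 2 is $2t\,u_2$. Then $\rho=t$. Gate with an 18-separated $w$. After rescaling row 2, the rows are $z_iu_i$, where $z_i=t^{v_i}$ and $v=w+e_2$.

The vector $v$ is 6-separated. So no nonzero small polynomial in $(z,t)$ vanishes under this substitution.

Mix with a generic matrix, and call the result $U(t)$. The 24 entries of any twelve rows of $U$ are independent linear forms in $z$. Indeed, this is a generic condition, and it holds when those rows are $z_{2a-1}u_{2a-1}+z_{2a}u_{2a}$ for $a=1,\dots,12$. Here we use $d\ge24$.

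Consequently, no nonzero small polynomial involving at most twelve rows vanishes on $(U(t),t)$. In particular, the brackets of $U$ are nonzero and $\rho(U)$ is nonconstant. The degree $q_1$ of $U$ is $d^{O(1)}$.

*Step 2: no small relation at all.* Gate $U$ with a $(12q_1+6)$-separated $w'$. The resulting curve $Y'$ has rows $\rho(U)^{w'_i}U_i$.

Split a nonzero small polynomial $p$ into its nonzero parts $p_\alpha$, homogeneous of degree $\alpha_i$ in row $i$. Then

$$p(Y',t)=\sum_\alpha\rho(U)^{\alpha\cdot w'}p_\alpha(U,t).$$

Each $p_\alpha$ involves at most twelve rows. So $p_\alpha(U,t)$ is a nonzero polynomial of degree at most $12q_1+6$. At a finite complex zero or pole of $\rho(U)$, the summands have pairwise distinct orders. Hence $p(Y',t)\not\equiv0$.

Clearing denominators preserves this property. We may thus take $Y'$ polynomial, of degree $q_2=d^{O(1)}$. Its ratio $\rho'=\rho(Y')$ is nonconstant.

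*Step 3: many crossings.* Let $K=2^k$ be the least power of two exceeding $12q_2+6$. Gate $k$ times with one fixed set $S$, containing 2 but neither 1 nor 3. This multiplies the rows in $S$ by $\rho'^{K-1}$, giving a curve $Y''$ with

$$\pi(Y'')=[y'_3,y'_1]\,(\rho'^K-\eta).$$

We have used $O(\log d)$ layers. Idle until the required depth. The actual state is $Y=cY''T^j$, with $j\in\{0,1\}$.

For all but finitely many $\eta$, the equation $\rho'^K=\eta$ has at least $K$ distinct complex roots at which $c$ and the brackets of $Y'$ are finite and nonzero. Fix such a real $\eta\ne0$.

Define a cubic map $\Phi$ on $d\times2$ matrices by multiplying the rows in $S$ by $\eta[y_3,y_1]$ and the other rows by $[y_3,y_2]$. At each of the $K$ roots we have $\rho'^{K-1}=\eta/\rho'$. So there $Y$ is a nonzero multiple of $\Phi(Y')T^j$.

Let $a$ be a test polynomial as in the statement. The polynomial $\tilde a(X,t)=a(\Phi(X)T^j,t)$ is small. Its restriction to $(Y'(t),t)$ has degree below $K$ and has $K$ roots. The restriction is therefore zero, and step 2 gives $\tilde a=0$.

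On the quadric $\pi=0$, the map $\Phi$ is multiplication by the scalar $[y_3,y_2]$, which is nonzero on a dense subset. For $t\neq0$, right multiplication by $T$ maps this quadric onto itself. Thus $a$ vanishes wherever $\pi$ does. As $\pi$ is irreducible, it divides $a$. ∎

#### B.3.3 The next layer loses nothing

**Lemma 4.** *For the curve of lemma 3 followed by the layer $f_*$, the enlarged map $\Psi$ has kernel of dimension at most $d^2$.*

*Proof.* Suppose $\Psi(\dot Y,\dot f)=0$ with $\dot Y(t)$ polynomial, and write $\dot\pi=\mathrm d\pi(\dot Y)$. Right multiplication by $T$ gives, along the curve,

$$t(\pi\dot Y+\dot\pi Y)=E(Y,t),\qquad E(Y,t):=\dot f(Y)T.\tag{6}$$

The map $E$ is cubic in $Y$ and has degree at most 2 in $t$.

At every root of $\pi(Y(t))$, the matrix $E$ is a multiple of $Y$. For any two matrix entries $\alpha,\beta$, lemma 3 therefore gives

$$E_\alpha Y_\beta\equiv E_\beta Y_\alpha\pmod\pi$$

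as polynomials in free variables $(Y,t)$.

Take $\alpha,\beta$ to be the two entries of row 4, which do not occur in $\pi$. Setting $Y_\alpha=0$ shows that $E_\alpha\equiv\varphi Y_\alpha$ for some polynomial $\varphi$. The remaining congruences give $E\equiv\varphi Y$. Taking graded parts, we obtain

$$E=\varphi Y+\pi R,\tag{7}$$

with $\varphi$ quadratic and $R$ linear in $Y$, both of degree at most 2 in $t$.

Along the curve, (6) and (7) imply

$$t\dot Y=R+\kappa Y,\qquad \kappa=(\varphi-t\dot\pi)/\pi .$$

Since $\kappa Y$ is polynomial, $\kappa$ is finite wherever $Y(t)\neq0$. Applying $\mathrm d\pi$ gives $t\dot\pi=\mathrm d\pi(R)+2\kappa\pi$, and hence

$$\varphi-\mathrm d\pi(R)=3\kappa\pi .$$

The left side is a test polynomial. It vanishes at all roots of $\pi(Y(t))$, including those with $Y(t)=0$, by homogeneity. By lemma 3 again, it equals $3\kappa_0(t)\pi$ in free variables, for some polynomial $\kappa_0$.

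Put $\tilde R=R+\kappa_0Y$. Equation (7) becomes the polynomial identity

$$E=\pi\tilde R+\mathrm d\pi(\tilde R)Y .$$

At $t=1$ this reads $\mathrm df_*(\tilde R)=-\dot f$. Lemma 2 confines $\dot f$ to $d^2$ dimensions. By (4), $\dot f$ determines $\dot Y$. ∎

*Proof of theorem 3, parts 1 and 2.* Lemma 4 and section B.1 give $P_l\ge P_{l-1}+\delta$ for $l>L_0$. By lemma 6, for $l\le L$ the number $P_l$ equals the dimension on two-token sequences of length $N$. Restricting to these sequences proves part 1. Lemma 1 supplies the reverse inequality in part 2. ∎

#### B.3.4 A single output coordinate

*Proof of theorem 3, part 3.* We reserve the last $k+1=O(\log(dL))$ layers for folding all rows into one. We may assume $L>k+1$, since otherwise the claim is trivial for large $C$.

Give the first $L-k-1$ layers generic weights. Let $Y$ be their curve and $\mathcal W$ its space of variations, of dimension $P=P_{L-k-1}\le Ld^4$. The brackets of $Y$ are nonzero and $\rho=\rho(Y)$ is nonconstant, because this holds for the starting curve followed by idling. Fix a finite complex zero or pole $t_0$ of $\rho$.

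Append $k$ random gating layers as in lemma 5. Then append one more gating layer, using the ratio $[y_1,y_4]/[y_1,y_3]$ and a set $S$ containing 2 and 4 but neither 1 nor 3. Together these layers send $y_i$ to $\gamma_iy_iT^{k+1}$. Up to sign, $\gamma_i$ is a monomial in $t$ and the three brackets

$$b_1=[y_3,y_1],\qquad b_2=[y_3,y_2],\qquad b_3=[y_1,y_4].$$

Each gating layer has injective differential. To see this for the usual gate, let $a,a'$ be the relative variations of its multipliers on and off its set. A kernel element scales the corresponding rows at rates $-a,-a'$. Differentiating the two brackets gives $a=-a-a_3$ and $a'=-a'-a_3$, where $a_3\in\{a,a'\}$. So $a=a'=0$. The last gate is the same after relabelling.

A nonzero $\dot Y\in\mathcal W$ therefore produces row variations $\gamma_i\xi_iT^{k+1}$ that are not all zero, where

$$\xi_i=\dot y_i+(\dot\gamma_i/\gamma_i)y_i .$$

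All the $\xi_i$ lie in the span of the functions $\dot y_i$ and $(\dot b_j/b_j)y_i$, for $\dot Y\in\mathcal W$. This span does not depend on the random sets and has dimension at most $4dP$. Its nonzero elements thus have at most $4dP$ distinct orders at $t_0$.

For $i\ne j$, put $\epsilon=\mathbf 1_S(i)-\mathbf 1_S(j)$. Then

$$\gamma_i/\gamma_j=\pm\rho^{\chi\cdot w}(b_3/b_1)^\epsilon,\qquad \chi=e_i-e_j+\epsilon(e_4-e_3).$$

The vector $\chi$ is nonconstant on $\{3,\dots,d\}$. Indeed, its support has size at most four. If $\epsilon\ne0$ then $\chi_4\ne0$, and if $\epsilon=0$ then $\{i,j\}\ne\{1,2\}$.

For each pair $i,j$, at most $(4dP)^2$ values of $\chi\cdot w$ allow nonzero $\gamma_i\xi_i$ and $\gamma_j\xi_j$ to have equal order. By lemma 5, all these values can be avoided once $d^2(4Ld^5)^2(4/5)^k<1$. Then $\sum_i\gamma_i\xi_i\ne0$ for every nonzero $\dot Y\in\mathcal W$.

Mix so that the observed coordinate is the sum of all rows. Its variations span at least $P\ge(L-k-1-L_0)\delta$ dimensions. Lemma 6 transfers this to length $N$, and enlarging $C$ finishes the proof. ∎

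### B.4 Technical lemmas

**Lemma 5.** *Let $d\ge24$. Draw the sets in (5) independently and uniformly among the $s$-subsets containing 2 but not 1. If $\chi\in\mathbb Z^d$ is nonconstant on $\{3,\dots,d\}$, then $\Pr[\chi\cdot w=z]\le(4/5)^k$ for every $z$. For $G\ge1$, a $G$-separated $w$ exists with $k=O(\log(dG))$.*

*Proof.* Choose $i,j\ge3$ with $\chi_i\ne\chi_j$. The fraction $x=(s-1)/(d-2)$ lies in $[0.3,0.7]$. Each set contains exactly one of $i,j$ with probability at least $2x(1-x)>2/5$.

Condition on the memberships of all other indices, and let $m$ be the number of sets containing exactly one of $i,j$. The remaining $2^m$ configurations are equally likely and give distinct values of $\chi\cdot w$. The probability is thus at most $\mathbb E\,2^{-m}\le(4/5)^k$.

For separation there are at most $(d+1)^{24}$ vectors $\chi=\alpha-\beta$ to consider. If $\chi$ is constant on $\{3,\dots,d\}$, it vanishes there, because $d-2>12$. Then $|\chi\cdot w|\ge2^k-1$. So it suffices that $2^k-1>G$ and $(d+1)^{24}(2G+1)(4/5)^k<1$. ∎

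**Lemma 6.** *Suppose the variations of the curve $Y_l$, or of one of its rows, have generic dimension $P<N$. Then the corresponding output at one position has dimension $P$ on two-token sequences of length $N$.*

*Proof.* The outputs are linear functions of the curve, which gives the upper bound. They reveal both columns at the $N-1\ge P$ positive points $t_j=j/(N-j)$.

Scaling the second token by $c>0$ can be absorbed by an invertible change of the first layer's weights. It replaces $Y_l(t)$ by $Y_l(c^2t)\operatorname{diag}(1,c)$. We may therefore evaluate the variations at the points $c^2t_j$ instead.

Choose a basis of the variations whose lowest-order terms $v_mt^{e_m}$ are linearly independent. After division by $c^{2e_m}$, their evaluation vectors converge to $(v_mt_j^{e_m})_j$ as $c\to0$. These limits are independent, since by Descartes' rule a nonzero polynomial with at most $P$ terms has fewer than $P$ positive roots. Independence thus holds for small $c$. ∎

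**Lemma 7.** *Under either condition in theorem 1, $\mu=H\nu$.*

*Proof.* We first recall the one-head count of Henry et al. (2025). Matrices of rank $d_a$ form a manifold of dimension $2dd_a-d_a^2$. Suppose

$$\dot Axx^\top B+Axx^\top\dot B=0\quad\text{for all }x.$$

Then $\dot Ax=c(x)Ax$ for a rational function $c$. Since $Ax$ has two coprime linear entries, $c$ is constant. Hence $(\dot A,\dot B)=c(A,-B)$, and a head with both ranks equal to $d_a$ has a tangent space of dimension $\nu$. It remains to show that the tangent spaces of the heads are independent.

In the standard shape, let $A_h=B_h$ project onto the $h$-th block of coordinates. Use the basis $e_p\Sigma_{vk}x_q$ of $\mathcal L$. Every basis element occurring in the tangent space of head $h$ has at least three of its four indices in block $h$. Different heads therefore have disjoint supports.

For the second condition we use the stationarity argument of Blomenhofer and Casarotti (2023). The group $\mathrm{GL}_d^3$ acts irreducibly on $\mathcal L$ by

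$$g(\Sigma,x)\mapsto g_1\,g(g_2\Sigma g_2^\top,g_3x).$$

This action is induced by invertible linear changes of each head's weights. For generic heads with tangent spaces $\mathcal S_0,\mathcal S_1,\dots$, put

$$a_i=\dim\big(\mathcal S_0\cap(\mathcal S_1+\dots+\mathcal S_i)\big).$$

The sequence $a_i$ is nondecreasing and at most $\nu$.

Suppose $0<a_i=a_{i+1}$. Adding a generic head and deleting an old one leaves the intersection unchanged. After $i$ such exchanges, Fubini's theorem gives a nonzero vector lying in the sum of the tangent spaces of almost every $i$-tuple of heads. The vectors with this property form an invariant subspace, which must be $\mathcal L$. Hence $i\nu\ge\Lambda$.

Our assumptions give $H\nu\le d^4/4$ and $\nu^2\le d^4/4$, so $(H+\nu)\nu\le\Lambda$. If $a_{H-1}>0$, the sequence would increase strictly for the next $\nu$ steps and exceed $\nu$. Thus $a_{H-1}=0$, and the $H$ tangent spaces are independent. ∎
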